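# Ill-Defined Variables and the Cost of Recovering Independent Components in Linear Models

Claude

*Autonomous unpublished manuscript*

It has been proposed that ill-defined aggregate variables can be detected through the independent shocks that drive them. Aggregation, however, erases the non-Gaussianity by which shocks are recovered. We determine how much data the proposal requires in linear models with independent sub-Gaussian shocks of unknown number and distribution. Suppose that the shocks of interest keep a fixed small distance from Gaussianity, and that each accounts for a share at least $v$ of the variance of the variables it hits. Then, in the worst case, $e^{\Theta(1/v)}\log d$ observations are necessary and sufficient to recover which sets of $d$ standardized variables those shocks hit. Likewise, $e^{\Theta(1/v)}\delta^{-4}$ observations are necessary and sufficient to detect an ambiguity of size $\delta$. Neither result needs a rank or separation condition on the loadings.

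**1. The Problem of Large Aggregates.** A causal claim about an aggregate can be true of one way of changing it and false of another (Spirtes and Scheines 2004; Woodward 2016). The standard illustration is total cholesterol (TC), the sum of a harmful determinant (LDL) and a protective one (HDL). What a reduction of TC does to heart disease (HD) depends on which determinant is reduced.

Casini, Moneta, and Capasso (2021) show that such *ill-defined* variables also mislead causal search. If HDL causes one disease (D1) and LDL another (D2), the conditional independencies suggest the collider D1 → TC ← D2. Their remedy is the independent component (IC) representation, a graph recording which independent shocks hit which variables. A genuine collider has a shock of its own, whereas TC has none. They take this graph as given and point to independent component analysis (ICA) as a means of obtaining it.

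There is a tension in this proposal. ICA relies on non-Gaussianity. But the variables most likely to be ill-defined, such as total imports, are sums over many units, and such sums are nearly Gaussian. So the question is whether a finite sample can supply the graph, and how large the sample must be.

We answer this question for linear models with sub-Gaussian shocks. The worst-case cost is exponential in $1/v$, where $v$ is the smallest variance share of the non-Gaussian shocks one wants to examine. It is logarithmic in the number of observed variables. Section 2 illustrates the difficulty. Section 3 gives a formula that extracts the effects of individual shocks from the complex zeros of an aggregate's moment generating function. Section 4 states the upper and lower bounds.

**2. Causal Search with Many Shocks.** Aggregation typically produces more shocks than observed variables. Even so, the exact distribution determines the directions of the loading vectors of non-Gaussian shocks (Kagan, Linnik, and Rao 1973; Eriksson and Koivunen 2004; see Wang and Seigal 2024 on adding a Gaussian shock). This fact underlies causal discovery with latent variables (Hoyer et al. 2008; Salehkaleybar et al. 2020).

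Identifiability does not by itself bound the chance of error in a finite sample (Genin 2021). Finite-sample guarantees, such as those of Goyal, Vempala, and Xiao (2014), depend on the number of shocks and on a singular value that vanishes as two loading vectors become parallel. Such guarantees do not address our problem. An aggregate has an unambiguous effect precisely when the loading vectors of its shocks *are* parallel. Tsao et al. (2026) call the corresponding condition on determinants proportional aggregation and show its importance for instrumental variable estimation.

To see how hard the problem can be, let $U_1,\dots,U_4$ be independent copies of a variable $U$. Compare an ill-defined common cause,

$$\mathrm{TC}=\frac{U_1+U_2}{\sqrt2},\qquad \mathrm{D1}=\frac{U_1+U_3}{\sqrt2},\qquad \mathrm{D2}=\frac{U_2+U_4}{\sqrt2},\tag{1}$$

with a genuine collider,

$$\mathrm{D1}=U_1,\qquad \mathrm{D2}=U_2,\qquad \mathrm{TC}=\frac{\mathrm{D1}+\mathrm{D2}}2+\frac{U_3}{\sqrt2}.\tag{2}$$

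The two structures have the same covariances but different IC representations. Now let $U$ be the sum of 20 independent variables, the $k$th of which has density proportional to

$$\varphi(x)\,[1.01-0.2\sqrt e\,\cos(x-2\pi k/20)],$$

where $\varphi$ is the standard Gaussian density. Each is a Gaussian density modulated by a wave of relative amplitude about one third. Yet any procedure that identifies each of (1) and (2) correctly with probability 3/4 needs more than $10^{28}$ observations (proof in appendix).

The closest precedent for this phenomenon concerns Cramér's (1936) theorem that independent summands of a Gaussian variable are Gaussian. That theorem is only logarithmically stable (Sapogov 1951; Maloshevskii 1968). We borrow from its proof the observation that a non-Gaussian variable with sub-Gaussian tails has a moment generating function with zeros. Our task is to show that these zeros locate the loadings too, stably and without knowledge of the number of shocks.

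**3. A Representation by Zeros.** We begin with some definitions. Fix constants $K\ge2$ and $\gamma>0$.

> **Linear IC model** A *shock* is a random variable $S$ with mean 0 and variance 1 such that $\mathrm Ee^{tS}\le e^{K^2t^2/2}$ for all real $t$. A *model* over $X_1,\dots,X_d$ consists of finitely many independent shocks $S_k$ and real loadings $a_{jk}$ such that
> $$X_j=\sum_k a_{jk}S_k,\qquad \sum_k a_{jk}^2=1.$$
> The shock $S_k$ *hits* $X_j$ if $a_{jk}\neq0$, and $a_{jk}^2$ is its *share* in $X_j$.

This is the standardized reduced form of a linear acyclic system, which may contain latent variables and deterministic aggregates. The number of shocks, their distributions, and the loadings are all unknown.

> **Salient shock** $S_k$ is *$v$-salient* for $X_j$ if $a_{jk}^2\ge v$ and $\sup_x|\Pr(S_k\le x)-\Phi(x)|\ge\gamma$, where $\Phi$ is the standard Gaussian distribution function.

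> **IC graph** The *footprint* of a shock is the set of observed variables it hits. The *IC graph* is the set of nonempty footprints.

Thus the IC graph merges shocks that hit the same variables. For instance, $\{\mathrm{TC}\}$ is a footprint in (2) but not in (1).

Next, single out a variable $I=\sum_k a_kS_k$ and a vector of $p\ge1$ other variables $Y=\sum_k c_kS_k$, where $c_k\in\mathbb R^p$. If $S_k$ hits $I$, we call $b_k=c_k/a_k$ its *effect*. It is the change in $Y$ when $I$ is raised by one unit by way of $S_k$.

> **Unambiguous and ambiguous variables** Let $p=1$ and $\beta=\mathrm{Cov}(I,Y)$. The variable $I$ is *unambiguous* for $Y$ if all shocks that hit $I$ have the same effect, which is then $\beta$. It is *$(v,\delta)$-ambiguous* for $Y$ if $|b_k-\beta|\ge\delta$ for some shock that is $v$-salient for $I$.

When the shocks that hit $I$ are its determinants, unequal effects are exactly the ambiguity described by Spirtes and Scheines. In general, they may also reflect confounding or reverse causation. Unambiguity says that $Y$ equals $\beta I$ plus shocks that do not hit $I$.

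Let $M_k(u)=\mathrm Ee^{uS_k}$ for complex $u$. The *transform* of $(I,Y)$ is the entire function

$$M(z,t)=\mathrm Ee^{zI+t\cdot Y}=\prod_kM_k(a_kz+c_k\cdot t).$$

> **Effect spectrum** Let $r>0$ be such that $M(z,0)\neq0$ whenever $|z|=r$. Let $n_k(r)$ count, with multiplicity, the zeros of $M_k$ in $|u|<|a_k|r$. The *effect spectrum* $\nu_r$ is the measure on $\mathbb R^p$ obtained by placing mass $n_k(r)$ at $b_k$ for each shock that hits $I$.

The spectrum is defined through the hidden shocks, but it can be computed from the observed distribution.

> **Proposition 1: Formula for the effect spectrum** For every multi-index $\mu$ with $|\mu|=m$,
> $$\int b^\mu\,d\nu_r(b)=\frac{(-1)^m}{m!}\,\partial_t^\mu\left[\frac1{2\pi\mathrm i}\oint_{|z|=r}z^m\,\frac{\partial_zM(z,t)}{M(z,t)}\,dz\right]_{t=0}.$$
> Moreover, if $w$ is a simple zero of $M(\cdot,0)$, then
> $$b_k=\frac{\mathrm E[Ye^{wI}]}{\mathrm E[Ie^{wI}]}$$
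> for the unique $k$ with $M_k(a_kw)=0$.

In other words, $e^{wI}$ acts as an instrumental variable for one hidden shock, although it is a function of the aggregate alone. For instance, let HDL and LDL be independent and uniform on intervals of lengths 1 and $\sqrt2$, and let HD be linear in them up to independent noise. In these units, $e^{2\pi\mathrm i\,\mathrm{TC}}$ is an instrument for HDL, and $e^{\sqrt2\pi\mathrm i\,\mathrm{TC}}$ is an instrument for LDL.

The first formula remains valid when zeros or effects coincide. Its usefulness rests on the masses of $\nu_r$ being nonnegative integers. Cumulants of different shocks can cancel, but these masses cannot.

The ingredients have a history. Yeredor (2000) and Goyal et al. (2014) use derivatives of the log characteristic function away from the origin. Delves and Lyness (1967) locate zeros through their power sums. Wu and Yang (2020) compare discrete measures through polynomials, as we do in the appendix.

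**4. Detection and Recovery.** We now count the independent observations that the analysis requires. Throughout, $0<v\le1/8$, $0<\delta\le1$, and $0<\alpha\le1/4$. Procedures may depend on these parameters and on $K,\gamma$. The positive constants $C,c$ depend only on $K,\gamma$. All lower bounds assume $\gamma\le\gamma_0$, where $\gamma_0>0$ is an absolute constant.

> **Proposition 2: Cost of detecting ambiguity** Consider all models in which $I$ is either unambiguous or $(v,\delta)$-ambiguous for $Y$.
>
> (i) With $e^{C/v}\delta^{-4}\log(1/\alpha)$ observations, one can decide which case holds with probability at least $1-\alpha$ in every such model.
>
> (ii) Any procedure that does so with probability at least 3/4 needs $c\,e^{c/v}\delta^{-4}$ observations.

For instance, one can test whether some salient component of total imports has an effect different from the regression coefficient. The cost depends on that component's share, and not on how many other components there are. At fixed $v$, the smallest ambiguity detectable from $T$ observations has order $T^{-1/4}$.

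The exponential cost is a worst case, and further knowledge can reduce it. The fourth joint cumulant of $(I,I,Y-\beta I,Y-\beta I)$ is $\sum_{a_k\ne0}\kappa_ka_k^4(b_k-\beta)^2$, where $\kappa_k$ is the excess kurtosis of $S_k$. If all $\kappa_k$ are nonnegative, and those of the salient shocks are bounded away from zero, estimating this cumulant gives a test of polynomial cost. Proposition 2 shows that non-Gaussianity alone allows no such shortcut.

At fixed accuracy, finding the individual effects has the same exponential order of cost as finding that they differ.

> **Proposition 3: Cost of recovering the effects** Consider all models over $I$ and a single outcome $Y$.
>
> (i) With $C_\delta e^{C/v}\log(1/\alpha)$ observations, where $C_\delta$ depends only on $K,\gamma,\delta$, one can produce a finite set $\hat B$ that has two properties with probability at least $1-\alpha$. The effect of every shock that is $v$-salient for $I$ is within $\delta$ of $\hat B$. Every element of $\hat B$ is within $\delta$ of the effect of a shock whose share in $I$ is at least $cv$.
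>
> (ii) If $\delta<1/2$, any procedure that does so with probability at least 3/4 needs $c\,e^{c/v}$ observations.

For instance, if HDL and LDL are salient shocks with effects above $2\delta$ in size and opposite in sign, data on TC and HD alone reveal both the harmful and the protective effect.

Finally, we turn to the IC graph. Call a model *$v$-resolved* if every shock is $v$-salient for every variable it hits. Each variable is then hit by at most $1/v$ shocks. The total number of shocks may exceed $d$, and their loading vectors may be parallel or arbitrarily close to parallel.

> **Proposition 4: Cost of recovering the IC graph** Consider all $v$-resolved models over $d\ge3$ variables.
>
> (i) With $e^{C/v}\log(d/\alpha)$ observations, one can recover the IC graph exactly with probability at least $1-\alpha$ in every such model. The same bound holds for recovering the footprints of the salient shocks when any number of further shocks is present, each of which is Gaussian or has share below $cv$ in every variable.
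>
> (ii) Any procedure that recovers the IC graph of every $v$-resolved model with probability at least 3/4 needs $c\,e^{c/v}\log d$ observations.

For instance, in a $v$-resolved model, part i settles whether TC has an idiosyncratic shock. This is the premise on which the sufficient condition for ill-definedness of Casini et al. (2021, proposition 2) turns. The proof of part ii uses only structures (1) and (2). So correcting the very mistake that motivates the IC representation is as costly as recovering the whole graph, up to the constants in the bounds.

**5. Conclusion.** In linear models with sub-Gaussian shocks, the footprints and effects of salient shocks can be learned with uniform guarantees under the conditions above, without knowing how many shocks there are. For a fixed number of variables and fixed accuracy, $T$ observations resolve variance shares of order $1/\log T$, and in the worst case no smaller ones. Independent components are therefore a reliable guide to aggregates dominated by a few non-Gaussian determinants. For aggregates of many comparable units, they need further assumptions. We have not matched the constants in the exponents, and we make no claim about computational efficiency. Heavier tails and nonlinear assignments remain to be treated.

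## Appendix

Write $N=1/v$. The constants $C,c$ may change from line to line. For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients.

**Proof of Proposition 1.** For $t$ near 0, the factors of $M(\cdot,t)$ with $a_k=0$ are nonzero constants. The others equal $M_k(a_k(z+b_k\cdot t))$. Hence the zeros of $M(\cdot,t)$ in $|z|<r$ are the points $\zeta/a_k-b_k\cdot t$, where $\zeta$ ranges over the zeros counted by $n_k(r)$. By the residue theorem, the bracket equals

$$\sum_k\sum_\zeta(\zeta/a_k-b_k\cdot t)^m.$$

Applying $\partial_t^\mu$ gives $(-1)^mm!\sum_kn_k(r)b_k^\mu$. At a simple zero $w$, exactly one factor of $M$ vanishes. The product rule then gives $\nabla_tM(w,0)=b_k\,\partial_zM(w,0)$. QED

The remaining proofs use four lemmas.

> **Lemma 1** There are constants $0<\rho_0\le1\le\rho_1$, depending only on $K,\gamma$, such that the moment generating function $F$ of any shock satisfies the following for all $x>0$.
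>
> (a) $|F(u)|\ge e^{-C|u|^2}$ for $|u|\le\rho_0$.
>
> (b) $F$ has at most $Cx^2$ zeros in $|u|\le x$.
>
> (c) For $|u|\le x$, $\;|F(u)|\ge e^{-Cx^2}\prod_\zeta\frac{|u-\zeta|}{3x}$, where $\zeta$ ranges over the zeros with $|\zeta|<2x$.
>
> (d) If the shock's distribution function is at uniform distance at least $\gamma$ from $\Phi$, then $F$ has a zero in $|u|<\rho_1$.

**Proof.** We have $F(0)=1$, $F'(0)=0$, and $|F(u)|\le e^{K^2|u|^2/2}$. The Schwarz lemma gives $|F(u)-1|\le C|u|^2$ on the unit disc, which yields (a). Jensen's formula at radius $ex$ yields (b).

For (c), divide $F$ by the Blaschke product $\prod_\zeta 2x(u-\zeta)/(4x^2-\bar\zeta u)$. The quotient $g$ has no zeros in $|u|<2x$. It satisfies $|g(0)|\ge1$ and $\log|g|\le A:=2K^2x^2$ there. Harnack's inequality for $A-\log|g|$ gives $\log|g|\ge-2A$ on $|u|\le x$. On that disc, each Blaschke factor has modulus at least $|u-\zeta|/(3x)$.

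If (d) failed, there would be shocks at distance at least $\gamma$ from $\Phi$ whose functions $F_n$ have no zeros in $|u|<n$. By the common tail bound, a subsequence converges in distribution, and the corresponding $F_n$ converge locally uniformly. The limit function has no zeros by Hurwitz's theorem, and it has order at most 2. By Hadamard's theorem and the values of the first two moments, it is $e^{u^2/2}$. Convergence in distribution to the continuous function $\Phi$ is uniform, which is a contradiction. QED

Set $R=\rho_1\sqrt N$. For any effect spectrum with $R\le r\le2R$, part b gives $n_k(r)\le La_k^2$, where $L=CN\ge1$ is fixed from now on. Part d gives $n_k(r)\ge1$ for $v$-salient shocks. Consequently:

> **(S)** The total mass of $\nu_r$ is at most $L$, and so is the second moment of each coordinate. Every shock that is $v$-salient for $I$ contributes mass at least 1. Gaussian shocks, and shocks with share in $I$ below $1/L$, contribute nothing.

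We measure the distance between transforms by the supremum norm on

$$D=\{(z,t):|z|\le2R,\ |t_j|\le1/p\text{ for all }j\}.$$

> **Lemma 2** Every model has a radius $r\in[R,2R]$, depending only on $v$ and the distribution of $I$, with the following property. If the transform of a second model is within $\eta\le e^{-CN}$ of its transform, then both effect spectra $\nu_r,\tilde\nu_r$ are defined. They have the same total mass, and every polynomial $P$ of degree at most $m$ satisfies
> $$\Big|\int P\,d\nu_r-\int P\,d\tilde\nu_r\Big|\le\eta\,e^{CN}(CpN^2)^m\|P\|.$$

**Proof.** By lemma 1b, $M(\cdot,0)$ has at most $n_0=CN\ge1$ zeros $w$ with $|w|<6R$. Choose $r\in[R,2R]$ such that

$$\big|r-|w|\big|\ge\frac R{8n_0}\ \text{ for all }w,\qquad \sum_w\log\frac{9R}{|r-|w||}\le8n_0.\tag{3}$$

Such an $r$ exists. The first condition excludes a set of length at most $R/4$. Each term of the sum is nonnegative, and its average over $[R,2R]$ is at most $1+\log18<4$. So by Markov's inequality the second condition excludes length at most $R/2$.

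Put $\tau=\rho_0/(64pn_0)$, and let $|z|=r$ and $|t_j|\le\tau$ for all $j$. We bound the factors of $M(z,t)$ from below.

If $|a_k|\ge\rho_0/(4R)$, then $|b_k\cdot t|\le R/(16n_0)$. Lemma 1c with $x=3R|a_k|$ and the first condition in (3) give

$$|M_k(a_kz+c_k\cdot t)|\ge e^{-Ca_k^2R^2}\prod_w\frac{|r-|w||}{18R},$$

where $w$ ranges over those of the above zeros that come from the $k$th factor. By (3), the product of these bounds over all such $k$ is at least $e^{-CN}$.

For every other $k$, we have $|a_kz+c_k\cdot t|\le\rho_0$, so lemma 1a applies. Minkowski's inequality gives $\sum_k|a_kz+c_k\cdot t|^2\le(2R+1)^2$. Altogether,

$$|M(z,t)|\ge e^{-C_1N}$$

for a constant $C_1$.

Let $\eta\le e^{-C_1N}/2$. At these points the second transform satisfies $|\tilde M/M-1|\le1/2$. So $\tilde M\neq0$, and the principal logarithm $\lambda=\log(\tilde M/M)$ has modulus at most $2\eta e^{C_1N}$. Integrating by parts, the brackets in proposition 1 for the two models differ by

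$$\frac1{2\pi\mathrm i}\oint z^m\,\partial_z\lambda\,dz=-\frac m{2\pi\mathrm i}\oint z^{m-1}\lambda\,dz.$$

This vanishes for $m=0$, so the masses agree. In general, its modulus is at most $2m(2R)^m\eta e^{C_1N}$. By Cauchy's estimate in $t$ and the inequalities $\mu!\le m!$ and $2m\le2^m$, moments of order $m$ differ by at most $\eta e^{C_1N}(4R/\tau)^m$. Finally, $1\le4R/\tau\le CpN^2$. QED

> **Lemma 3** Fix a class of models containing the true one, a list of $Q$ pairs $(I,Y)$ with at most $p$ outcomes each, and $0<\eta\le1$. With $4^pe^{CN}\eta^{-2}\log(Q/\alpha)$ observations, one can select a model in the class whose $Q$ transforms are all within $\eta$ of the true ones, with probability at least $1-\alpha$.

**Proof.** Let $\hat M$ be the average of $e^{zI+t\cdot Y}$ over $T_0$ observations. By Cauchy's formula, $\sup_D|\hat M-M|$ is at most $2^{p+1}$ times the mean of $|\hat M-M|$ on the torus whose radii are twice those of $D$. On that torus,

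$$\mathrm E|\hat M-M|\le T_0^{-1/2}\big(\mathrm E|e^{zI+t\cdot Y}|^2\big)^{1/2}\le T_0^{-1/2}e^{K^2(4R+2)^2}.$$

So a block of $T_0=\lceil4^pe^{CN}\eta^{-2}\rceil$ observations gives error at most $\eta/9$ with probability at least 3/4.

We now use the median device of Nemirovsky and Yudin (1983). Take $\lceil8\log(Q/\alpha)\rceil$ blocks. By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$ every transform is estimated within $\eta/9$ by more than half of the blocks. For each transform, choose a block estimate that is within $2\eta/9$ of more than half of the block estimates. Its error is then at most $\eta/3$.

The $Q$-tuples of transforms in the class form a separable metric space. Fix a sequence of models whose tuples are dense in it. Select the first model within $2\eta/3$ of the chosen estimates, or a default model if there is none. On the event above, such a model exists and is within $\eta$ of the truth. QED

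> **Lemma 4** There is an absolute constant $\gamma_0>0$ such that, for every $n\ge1$, some variable $U$ with standard deviation $\sigma$ has the following properties.
>
> (a) $U/\sigma$ is a linear combination of $n$ independent shocks, each with share at least $3/(5n)$ and at uniform distance at least $\gamma_0$ from $\Phi$.
>
> (b) $U$ has density proportional to $\varphi(u)(1-\varepsilon\cos\sqrt n\,u)$, where $0<\varepsilon\le2\cdot6^{-n}$.

**Proof.** Let $q=1/10$, and let $W_\theta$ have density proportional to

$$\varphi(x)\,[1+q^2-2q\sqrt e\cos(x-\theta)].$$

This is positive. Since $\int\varphi(x)e^{zx}\cos(\omega x-\theta)\,dx=e^{(z^2-\omega^2)/2}\cos(\omega z-\theta)$, we have

$$\mathrm Ee^{zW_\theta}\propto e^{z^2/2}[1+q^2-2q\cos(z-\theta)].$$

For real $z$, the logarithm of the bracket is $-2\sum_{j\ge1}q^j\cos(j(z-\theta))/j$. Its second derivative is bounded in modulus by $2q/(1-q)^2<1/4$. So the second derivative of $\log\mathrm Ee^{zW_\theta}$ lies in $[3/4,5/4]$. Hence the variance of $W_\theta$ lies in that interval, and the standardization of $W_\theta$ satisfies the tail condition with $K^2=5/3$. No $W_\theta$ is Gaussian. The distance of its standardization from $\Phi$ is continuous and periodic in $\theta$, so it has a positive minimum $\gamma_0$.

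Let $U=n^{-1/2}\sum_{k=1}^nW_{2\pi k/n}$, with independent summands. The identity

$$\prod_{k=1}^n[1+q^2-2q\cos(z-2\pi k/n)]=1+q^{2n}-2q^n\cos nz$$

gives $\mathrm Ee^{zU}\propto e^{z^2/2}[1+q^{2n}-2q^n\cos\sqrt n\,z]$. This is the moment generating function of the density in (b), with $\varepsilon=2q^ne^{n/2}/(1+q^{2n})\le2\cdot6^{-n}$. That density is even, so $U$ has mean zero and is unchanged by centering its summands. The variance bounds give (a). QED

For the lower bounds, we take $n=\lfloor1/(8v)\rfloor\ge1/(16v)$ and use a standard inequality. Suppose that $P_0$ consists of independent blocks. For $l=1,\dots,m$, let $P_l$ alter only block $l$, at chi-square divergence $\chi^2$ from $P_0$. Under $P_0$, the likelihood ratios of $T$ observations are independent across $l$, so their average has variance $((1+\chi^2)^T-1)/m$. A procedure that separates $P_0$ from every $P_l$ with probability 3/4 forces total variation distance at least 1/2 between $P_0^T$ and the uniform mixture of the $P_l^T$. That variance must then be at least 1. Therefore

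$$T\ge\frac{\log(1+m)}{\chi^2}.\tag{4}$$

**Proof of Proposition 2.** (i) Suppose that a $(v,\delta)$-ambiguous model and an unambiguous model have transforms within $\eta=\delta^2e^{-C'N}$, where $C'$ is a sufficiently large constant. Mark the second model with tildes. Since $\beta=\partial_z\partial_tM(0,0)$, Cauchy's estimate gives $|\beta-\tilde\beta|\le\eta\le\delta/2$. Take $r$ from lemma 2. By (S),

$$\int(b-\tilde\beta)^2\,d\nu_r\ge\delta^2/4,\qquad\int(b-\tilde\beta)^2\,d\tilde\nu_r=0.$$

Since $|\tilde\beta|\le1$, lemma 2 bounds the difference by $\eta e^{CN}$. This is a contradiction for large $C'$. So it suffices to select a model by lemma 3 and report its status.

(ii) Take independent copies $U_1,U_2,U_3$ of the variable in lemma 4. Put $X=(U_1+U_2)/\sqrt2$ and $Z=(U_1-U_2)/\sqrt2$, and set

$$I=X/\sigma,\qquad Y_\vartheta=(Z\sin\vartheta+U_3\cos\vartheta)/\sigma.$$

Every shock that hits $I$ is $v$-salient for it and has effect $\pm\sin\vartheta$, while $\beta=0$. So $I$ is unambiguous when $\vartheta=0$ and $(v,\delta)$-ambiguous when $\vartheta=\arcsin\delta$.

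Let $h$ be the density of $(X,Z,U_3)$ relative to the standard Gaussian distribution on $\mathbb R^3$. By lemma 4b, $h\ge(2/3)^3$, and the first and second derivatives of $h$ are $O(n\varepsilon)$. Exchanging $U_1$ and $U_2$ shows that $h$ is even in its second argument. Relative to the standard Gaussian distribution on $\mathbb R^2$, the density of $(\sigma I,\sigma Y_\vartheta)$ is

$$f_\vartheta(x,y)=\mathrm E\,h(x,\ y\sin\vartheta+G\cos\vartheta,\ y\cos\vartheta-G\sin\vartheta),$$

where $G$ is standard Gaussian. Replacing $G$ by $-G$ shows that $f_\vartheta$ is even in $\vartheta$. Also $|\partial_\vartheta^2f_\vartheta|\le Cn\varepsilon(1+y^2)$. Hence $|f_\vartheta-f_0|\le Cn\varepsilon\vartheta^2(1+y^2)$. At $\vartheta=\arcsin\delta$ this gives

$$\chi^2\le Cn^2\varepsilon^2\delta^4\le Ce^{-c/v}\delta^4.$$

Apply (4) with $m=1$. QED

The last two proofs use one polynomial. For $0<\delta\le1$ and $B\ge2$, let $\mathcal T_\ell$ be the Chebyshev polynomial of degree $\ell=\lceil(B/\delta)\log(4L)\rceil$, and put

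$$P_{\delta,B}(b)=\mathcal T_\ell\!\left(\frac{B^2+\delta^2-2b^2}{B^2-\delta^2}\right)\Big/\,\mathcal T_\ell\!\left(\frac{B^2+\delta^2}{B^2-\delta^2}\right).$$

The denominator is at least 1, and at least $\frac12\big(\frac{B+\delta}{B-\delta}\big)^\ell\ge\frac12e^{2\ell\delta/B}$. The inner quadratic has norm at most $7/3$, and $\|\mathcal T_\ell\|\le3^\ell$. So $P_{\delta,B}$ has degree $2\ell$, and

$$P_{\delta,B}(0)=1,\qquad\|P_{\delta,B}\|\le7^\ell,\qquad|P_{\delta,B}(b)|\le\frac1{8L}\ \text{ for }\delta\le|b|\le B.\tag{5}$$

**Proof of Proposition 3.** (i) Select a model by lemma 3, with $\eta$ to be fixed below. Take its radius $r$ from lemma 2, and let $\hat B$ be the support of its effect spectrum. By (S), it suffices to show that every atom of either the selected or the true spectrum is within $\delta$ of an atom of the other.

Suppose that an atom $x$ of one spectrum has no such neighbor. All atoms lie in $[-\sqrt L,\sqrt L]$ by (S). Put $B=2\sqrt L$ and $P(b)=P_{\delta,B}(b-x)^2$. By (5), the integral of $P$ is at least 1 under one spectrum and at most $1/64$ under the other.

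The degree of $P$ is $4\ell\le C\delta^{-1}\sqrt N\log N$, and $\|P\|\le[7(1+|x|)^2]^{2\ell}$. So lemma 2 bounds the difference of the integrals by

$$\eta\exp\!\big(CN+C\delta^{-1}\sqrt N\log^2N\big)\le\eta\,C_\delta e^{(C+1)N}.$$

Choosing $\eta$ to make this at most 1/2, and to satisfy the hypothesis of lemma 2, gives a contradiction. Lemma 3 then yields the stated sample size.

(ii) Use the models from the proof of proposition 2(ii). The effects are all 0 when $\vartheta=0$ and are $\pm1$ when $\vartheta=\pi/2$. For $\delta<1/2$, a correct $\hat B$ distinguishes these models, so the same lower bound applies. QED

**Proof of Proposition 4.** (i) The further shocks allowed in the statement contribute nothing to any spectrum, by (S), provided $cv\le1/L$. So one argument covers both versions.

Put $s=\lfloor\log_2L\rfloor+1$. List all pairs $(I,Y)$ in which $Y$ consists of between 1 and $s$ variables other than $I$. There are at most $d^{s+1}$ pairs. By lemma 3, it suffices to show that two models have the same salient footprints whenever all these transforms are within $\eta=e^{-C'N}$, for a sufficiently large constant $C'$.

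Fix $I$, and take $r$ from lemma 2. This radius does not depend on $Y$. For a set $A$ of other variables, let $\omega(A)$ be the sum of $n_k(r)$ over the shocks with footprint $A\cup\{I\}$. Define $\tilde\omega$ likewise for the second model. By (S), $\omega(A)>0$ exactly when $A\cup\{I\}$ is the footprint of a salient shock. We prove $\omega=\tilde\omega$ in two steps.

First, we claim that for every set $J$ of at most $s$ other variables,

$$\sum_{A\cap J=\varnothing}\omega(A)=\sum_{A\cap J=\varnothing}\tilde\omega(A).\tag{6}$$

For empty $J$, this is the equality of total masses in lemma 2. Otherwise let $Y$ consist of $J$. The two sides are then the masses that $\nu_r$ and $\tilde\nu_r$ place at the origin.

Every nonzero coordinate of an atom has modulus at least $N^{-1/2}$, since it is a loading of at least that modulus divided by a loading of modulus at most 1. Put $B=2N^{1/6}$. For $j\in J$, let $\Lambda_j$ be the set of $j$th coordinates of atoms of either spectrum that exceed $B$ in modulus. By (S), $|\Lambda_j|\le2L/B^2\le CN^{2/3}$. Define

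$$P(x)=\prod_{j\in J}\Big[P_{N^{-1/2},B}(x_j)\prod_{\lambda\in\Lambda_j}\big(1-x_j^2/\lambda^2\big)\Big].$$

The $j$th bracket equals 1 at 0 and vanishes on $\Lambda_j$. For $N^{-1/2}\le|x_j|\le B$, its inner product lies in $[0,1]$, so by (5) the bracket has modulus at most $1/(8L)$. Thus $P(0)=1$, and $|P|\le1/(8L)$ at every other atom. Under either spectrum, the integral of $P$ is therefore within 1/8 of the mass at the origin.

The degree $m$ of $P$ is at most $CN^{2/3}\log^2N$, and $\|P\|\le3^m$. By lemma 2, the two integrals differ by at most

$$\eta\exp\!\big(CN+CN^{2/3}\log^3N\big),$$

which is at most 1/4 for large $C'$. The two sides of (6) are integers that differ by at most 1/2. Hence they are equal.

Second, we use a standard halving argument (cf. Frankl and Pach 1983). Suppose $f=\omega-\tilde\omega$ is not zero. Its support contains at most $2L<2^{s+1}$ sets. Choose a variable that belongs to some but not all of these sets, keep the smaller of the two resulting parts, and repeat. After at most $s$ steps, a single set $A_0$ remains.

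The indicator of the membership conditions that isolate $A_0$ is a product of at most $s$ factors of the form $\mathbf 1[j\notin A]$ or $1-\mathbf 1[j\notin A]$. It is therefore a linear combination of indicators $\mathbf 1[A\cap J=\varnothing]$ with $|J|\le s$. By (6), the sum of $f$ against it is zero. But this sum is $f(A_0)\neq0$, a contradiction. So $\omega=\tilde\omega$. Since $I$ was arbitrary, the salient footprints agree.

(ii) Build (1) and (2) from the variable $U$ of lemma 4, and divide all observed variables by $\sigma$. Every nonzero share is at least $3/(20n)\ge v$, so both models are $v$-resolved. Their IC graphs differ.

The density of $U$ relative to $\varphi$ lies between $1-\varepsilon$ and $(1+\varepsilon)/(1-\varepsilon)$. Bounds on a density ratio are preserved when the same map is applied to both distributions. With standard Gaussian inputs, (1) and (2) give the same Gaussian distribution. So, before the common rescaling, both models have densities relative to that distribution in the interval

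$$\Big[(1-\varepsilon)^4,\ \Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^4\Big].$$

Hence $\chi^2\le C\varepsilon^2\le Ce^{-c/v}$.

Let $P_0$ consist of $m=\lfloor d/3\rfloor$ independent copies of (2), with any remaining variables independent copies of $U/\sigma$. Let $P_l$ replace the $l$th copy by (1). A procedure that recovers the IC graph separates $P_0$ from every $P_l$. So (4) gives $T\ge c\,e^{c/v}\log d$.

For the example in section 2, $n=20$ and $\varepsilon<5.5\times10^{-16}$. The same interval gives $\chi^2\le150\varepsilon^2$, and (4) with $m=1$ gives $T>10^{28}$. QED
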